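# The Margin Distribution Determines the Optimal Error with Limited Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin distribution theory proposes that generalization is governed by the ratio $\lambda$ of the margin standard deviation to the margin mean, especially when labels are scarce. We prove an exact form of this principle for a layer acting on a $d$-dimensional representation, when unlabeled data are available. To each margin distribution $P$ we attach a number $e(P)$, and show that the minimax error converges to $e(P)$ for every label budget between $d^{1/2+c}$ and $o(d)$, for any $c>0$. The representation only needs to have linear forms with comparable moments. The exponent $1/2$ is optimal, and for subgaussian representations the range extends down to $\log d$. If only the ratio is known, the limit is
$$\min\Big\{\frac12,\ \frac{\pi}{2(\pi-2)}\cdot\frac{\lambda^2}{1+\lambda^2}\Big\},$$
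which has a phase transition at $\lambda=\sqrt{\pi/2-1}$. The proofs rest on a Gaussian regularity theorem that covers all directions of a random vector and needs no independence.

## 1 Introduction

Margins have been used to explain generalization since the analysis of boosting in [SFBL98]. Gao and Zhou [GZ13] argued that the mean and variance of the margins matter more than their minimum, and Zhang and Zhou [ZZ20] built learning machines on this idea. Lyu, Wang and Zhou [LWZ22] carried it to deep networks. They proposed the ratio $\lambda$ as a measure of capacity, and their experiments show the largest gains when labeled data are limited.

It has remained unclear how much information the margin distribution really carries. Norm-based margin bounds are now tight [LS25], but on an isotropic $d$-dimensional representation they are vacuous with $o(d)$ labels. The same is true of the bound in [LWZ22], however small $\lambda$ is.

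This paper determines what can be learned in that regime. The learner receives polynomially many unlabeled examples and $o(d)$ labels. It knows only that some weights have a given margin distribution. Our contributions are the following.

***Exact error.*** We find the limiting minimax error for every margin distribution with finite moments, allowing label noise and several classes. It is the largest Bayes error among all ways of writing the distribution as a mixture of Gaussians. The limit is reached with $d^{1/2+c}$ labels, and no sublinear budget improves on it.

***Margin ratio.*** Given only the mean and variance, the minimax error has the closed form in the abstract. A sublinear number of labels beats random guessing if and only if $\lambda<\sqrt{\pi/2-1}\approx0.756$.

***Gaussian regularity.*** For a random vector with comparable moments, every projection is approximately a conditional Gaussian. Its conditional mean and variance come from one list of size $\exp(O(d^{1/2+c}))$. For subgaussian vectors the list has polynomial size.

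These results are information-theoretic and asymptotic in $d$. The learner is not efficient, and the constants in the list size are not explicit.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and Section 5 proves them. Section 6 applies them to other margin measures, Section 7 shows that they are sharp, and Section 8 concludes.

## 2 Related work

Sharp supervised margin bounds are known for halfspaces [LS25], support vector machines [HK26] and AdaBoost [Høg26]. Distribution-specific bounds appear in [SST10], and bounds involving the margin semi-variance in [QAZG22]. The C-bound [LLM+06] controls the error of a given classifier through the mean and variance of its margin. None of these identifies the best error attainable from a prescribed margin distribution with $o(d)$ labels.

Our learner uses unlabeled data to form a short list and labels to select from it, following [BI91, BB10]. Gains from unlabeled data have also been proved in specific models, such as sparse Gaussian mixtures [AN24].

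Sudakov [Sud78] and Diaconis and Freedman [DF84] showed that *most* projections of a high-dimensional vector are close to Gaussian mixtures. A classifier may lie in an exceptional direction, so we need to describe *all* projections. For independent coordinates, this is done by separating large coefficients from small ones, as in [FKN02, Ser07]. Jones [Jon26] gives a regularity lemma for polynomials of Gaussian inputs. We assume neither structure.

Several tools are borrowed. Lemma 5.1 is a variational form of the pinning method [RT12, Eld20, EM22]. Deducing normality from high-order cumulants alone is an idea of Janson [Jan88]. The subgaussian case uses van Handel's comparison theorem [vH25] and the coupling of Hua, Song and Tudose [HST26]. Its covering of quadratic forms is in the spirit of [Aar07].

## 3 Notations

An example is a pair $(X,y)\in\mathbb R^d\times\mathcal Y$, with $\mathcal Y$ finite. A layer $W\in\mathbb R^{k\times d}$ produces scores $\xi=WX$. It may be the last layer on a fixed deep representation, or the first layer of a network. Both $k$ and $|\mathcal Y|$ stay fixed as $d$ grows.

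We call the law $P$ of $(y,\xi)$ the *margin distribution* of $W$. It determines the class-wise law of any margin computed from the scores. In the binary case, $k=1$, $\mathcal Y=\{\pm1\}$ and the margin is $y\xi$. If the margin has mean $r>0$ and standard deviation $\theta$, the *margin ratio* is $\lambda=\theta/r$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm. Let $\mathcal B=\{W:|W|\le1\}$. The letter $Z$ denotes an independent standard Gaussian vector in $\mathbb R^k$. For two laws on a Euclidean space, put
$$D(Q,Q')=\mathbb E_f\,|\widehat Q(f)-\widehat{Q'}(f)|,$$
where hats denote characteristic functions and the frequency $f$ is standard Gaussian. Then $D$ is a metric, and it is continuous under weak convergence.

## 4 The error determined by a margin distribution

Subsection 4.1 gives the assumptions, Subsection 4.2 recalls existing bounds, and Subsection 4.3 states the theorems.

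### 4.1 Moment assumptions

**Assumption 4.1 (Comparable moments).** For a sequence $K=(K_p)$ independent of $d$,
$$\|\langle w,X\rangle\|_p\le K_p\|\langle w,X\rangle\|_2\qquad\text{for all }w\in\mathbb R^d\text{ and all integers }p\ge2.$$

**Assumption 4.2 (Subgaussian case).** Assumption 4.1 holds with $K_p=K_0\sqrt p$ for a constant $K_0$.

Both assumptions are invariant under linear maps. The first holds, for example, for polynomial features of bounded degree of a Gaussian input. It is preserved by mixtures whose weights are bounded below.

Fix any $c>0$, and set
$$H(d)=d^{1/2+c}\ \text{ in general},\qquad H(d)=\log(2d)\ \text{ in the subgaussian case}.$$

Let $\mathcal P$ be a set of margin distributions. Consider all laws of $(X,y)$ that satisfy the assumption with constants $K$ and admit some $W$ with margin distribution in $\mathcal P$. Let $R_d(m;\mathcal P,K)$ be the minimax expected test error over this class, given $m$ labeled and $2d^3$ unlabeled examples. The learner may output any randomized classifier.

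We call $\mathcal P$ *admissible* if it is weakly closed and $\mathbb E|\xi|^2$ is bounded on it.

### 4.2 Existing results

Suppose that $|X|\le R$ and a unit vector has all training margins above $\gamma$. Larsen and Schalburg [LS25] bound its error, at constant confidence and for $m\ge R^2/\gamma^2$, by
$$O\Big(\frac{R^2}{\gamma^2m}\log\frac{e\gamma^2m}{R^2}\Big),$$
and this is tight. For isotropic features, $R^2\ge d$ and typical margins are $O(1)$, so order $d$ labels are required.

The complexity term in [LWZ22] is $(1+\lambda)^2/(1-\lambda)^2$ times a sum of noise-sensitivity terms. For a scalar linear layer on isotropic features, the inverse squared layer cushion in that sum is already at least of order $d$.

Finally, Cantelli's inequality shows that a classifier with ratio $\lambda$ has error at most
$$\Lambda=\frac{\lambda^2}{1+\lambda^2}.$$
It does not say how many labels are needed to find such a classifier.

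### 4.3 Main results

**Definition 4.3.** A *Gaussian representation* of $P$ is a random quadruple $(y,\xi,A,S)$ such that $(y,\xi)\sim P$ and the conditional law of $\xi$ given $(A,S)$ is $N(A,S)$. Singular $S$ is allowed. Define
$$e(P)=\sup\ \mathbb E\Big[1-\max_{j\in\mathcal Y}\Pr(y=j\mid A,S)\Big],$$
where the supremum is over all Gaussian representations. Put $e(\mathcal P)=\sup_{P\in\mathcal P}e(P)$.

The choice $A=\xi$, $S=0$ is always available. We will show that a few labels reveal the pair $(A,S)$, while the Gaussian remainder can cost order $d$ labels.

A probability measure $\nu$ on $\mathcal B$ defines a *summary*, the pair of functions
$$a_\nu(x)=\mathbb E_{W\sim\nu}Wx,\qquad S_\nu(x)=\operatorname{Cov}_{W\sim\nu}(Wx).$$
A summary $(a,S)$ *$\varepsilon$-describes* a matrix $W$ if the laws of
$$\big(a(X),S(X),WX\big)\quad\text{and}\quad\big(a(X),S(X),a(X)+S(X)^{1/2}Z\big)$$
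are within $\varepsilon$ in the metric $D$.

**Theorem 4.4 (Gaussian regularity).** Suppose that
$$\|\langle w,X\rangle\|_p\le K_p|w|\qquad\text{for all }w\in\mathbb R^d\text{ and all integers }p\ge2.\tag{1}$$
For every $\varepsilon>0$ there is a list of at most $\exp(CH(d))$ summaries such that each $W\in\mathcal B$ is $\varepsilon$-described by one of them. The constant $C$ depends only on $k,K,c,\varepsilon$.

**Theorem 4.5 (Exact error).**

(a) If $\mathcal P$ is admissible and $m/H(d)\to\infty$, then for every $K$,
$$\limsup_{d\to\infty}R_d(m;\mathcal P,K)\le e(\mathcal P).$$

(b) Suppose that $P$ has moments of all orders. There is a sequence $K$, depending only on $P$, such that whenever $m=o(d)$,
$$\liminf_{d\to\infty}R_d(m;\{P\},K)\ge e(P).$$
This holds even if the learner knows the law of $X$. If $P$ is subgaussian, then $K$ can be chosen as in Assumption 4.2.

Enlarging $K$ preserves (b), and $c$ is arbitrary. So for all sufficiently large $K$, the minimax error converges to $e(P)$ throughout $d^{1/2+c}\le m\ll d$. In the subgaussian case it does so throughout $\log d\ll m\ll d$.

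**Theorem 4.6 (Margin ratio).** Let $\mathcal P_\lambda$ consist of the binary margin distributions with ratio at most $\lambda$. If $m/H(d)\to\infty$, then for every $K$,
$$\limsup_{d\to\infty}R_d(m;\mathcal P_\lambda,K)\le\min\Big\{\frac12,\ \frac{\pi}{2(\pi-2)}\cdot\frac{\lambda^2}{1+\lambda^2}\Big\}.$$
There is a constant $C_\lambda$ such that, if also $m=o(d)$ and $K_p\ge C_\lambda\sqrt p$ for all $p$, the limit exists and equals the right side.

**Discussion.** Below the threshold $\sqrt{\pi/2-1}$, a sublinear label budget recovers Cantelli's guarantee up to the factor $\pi/(2(\pi-2))\approx1.376$, and no smaller factor is possible. At or above the threshold, it cannot beat random guessing in the worst case. No norm bound, sparsity or minimum margin is assumed.

## 5 Proofs

We start with two lemmas. For a measure $\nu$ on a finite set $T$, let $\mathrm{KL}(\nu)$ be its relative entropy with respect to the uniform measure on $T$. Write $\nu\Psi=\mathbb E_{W\sim\nu}\Psi(W)$.

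**Lemma 5.1 (Stable prior).** Let $\Psi$ map $T$ into the unit ball of a Hilbert space, and let $\beta>0$. There is a probability measure $\nu$ on $T$ with $\mathrm{KL}(\nu)\le1/\beta$ and the following property. If $W\sim\nu$ and $Y$ is any observation, with posterior $\nu_Y$ and mutual information $I(W;Y)$, then
$$\mathbb E\|\nu_Y\Psi-\nu\Psi\|^2\le\beta\,I(W;Y).\tag{2}$$
In particular, every probability measure $\nu'\le3\nu$ satisfies $\|\nu'\Psi-\nu\Psi\|^2\le3\beta$.

*Proof.* Choose $\nu$ to maximize $J(\nu)=\|\nu\Psi\|^2-\beta\,\mathrm{KL}(\nu)$. Comparison with the uniform measure gives $\mathrm{KL}(\nu)\le1/\beta$. The inequality $\mathbb EJ(\nu_Y)\le J(\nu)$ is exactly (2). For the last claim, write $\nu=\frac13\nu'+\frac23\nu''$ and let $Y$ name the component, so that $I(W;Y)\le\log2$. ∎

**Lemma 5.2 (High cumulants suffice).** Fix a sequence $(B_p)$, an integer $j_0$ and $\varepsilon>0$. There are $j_1\ge j_0$ and $\eta>0$ with the following property. If $\mathbb E|\zeta|^p\le B_p$ for all $p\ge2$, and the cumulants of $\zeta$ satisfy $|\kappa_j|\le\eta$ for $j_0\le j\le j_1$, then
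$$|\mathbb Ee^{i\zeta}-e^{i\kappa_1-\kappa_2/2}|\le\varepsilon.$$

*Proof.* Otherwise there are counterexamples with $j_1\to\infty$ and $\eta\to0$. A subsequence converges weakly, and with all moments, to a variable $\zeta$ whose cumulants vanish from order $j_0$ on.

The series $\sum_j\mathbb E\zeta^jz^j/j!$ is then the Taylor series of the exponential of a polynomial, so it converges everywhere. Hence the characteristic function of $\zeta$ is the exponential of a polynomial. Marcinkiewicz's theorem [Mar39] says that such a polynomial has degree at most two. Thus $\zeta$ is Gaussian, possibly degenerate, which contradicts the choice of the counterexamples. ∎

The main step is the next proposition. For $t\in\mathbb R^k$, define
$$g_\nu(x,t)=\exp\big(i\langle t,a_\nu(x)\rangle-\tfrac12t^\top S_\nu(x)t\big),$$
$$\Delta(\nu,t)=\sup_{|b|\le1}\ \mathbb E_{W\sim\nu}\Big|\mathbb E_X\,b(X)\big(e^{i\langle t,WX\rangle}-g_\nu(X,t)\big)\Big|,$$
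where $b$ ranges over measurable complex functions.

**Proposition 5.3.** Assume (1), and fix $R,\varepsilon>0$. Every nonempty finite $T\subset\mathcal B$ carries a probability measure $\nu$ such that $\mathrm{KL}(\nu)\le CH(d)$ and $\Delta(\nu,t)\le\varepsilon$ for all $|t|\le R$. Here $C$ depends only on $k,K,c,R,\varepsilon$.

### 5.1 Proof of Proposition 5.3 in the general case

The plan is to average the cumulants of a posterior over a Gaussian observation. Averaging makes the high-order cumulants small, and stability shows that it hardly changes them.

Put $j_0=\max\{3,\lceil1+1/(2c)\rceil\}$ and $B_p=(2RK_p)^p/\varepsilon$. Take $j_1$ and $\eta$ from Lemma 5.2. Constants below may depend on these choices, but not on $d$ or on the parameter $h_0\ge1$, which is chosen last.

**Step 1: choice of prior.** Minkowski's inequality and (1) give $\big\||WX|\big\|_p\le K_p$ for $W\in\mathcal B$. Let $\Psi(W)$ be the tuple of functions $x\mapsto(Wx)^{\otimes j}$, $1\le j\le j_1$, in the direct sum of the corresponding $L^2$ spaces over the law of $X$. Rescale it by a constant so that $\|\Psi\|\le1$. Apply Lemma 5.1 with
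$$h=h_0d^{1/2+c},\qquad\beta=\frac1{h_0h}.$$
The resulting $\nu$ satisfies $\mathrm{KL}(\nu)\le h_0^2d^{1/2+c}$.

Fix $|t|\le R$. Let $\kappa_j(\rho,x)$ be the $j$th cumulant of $\langle t,Wx\rangle$ when $W\sim\rho$. It is a fixed polynomial in the first $j$ moments. As functions of $X$, these moments have bounded $L^p$ norms for every $p$, uniformly over $\rho$ on $\mathcal B$. Cauchy–Schwarz therefore gives, for $j\le j_1$,
$$\mathbb E_X|\kappa_j(\rho,X)-\kappa_j(\rho',X)|\le C\|\rho\Psi-\rho'\Psi\|.\tag{3}$$

**Step 2: Gaussian averaging.** Let $W\sim\nu$ and $Y=hW+\sqrt h\,G$, where $G$ is standard Gaussian in $\mathbb R^{k\times d}$. Then $I(W;Y)\le h/2$, and the posterior is
$$\nu_Y(W)\propto e^{\langle Y,W\rangle-h|W|^2/2}\,\nu(W).$$
Its mean $M(Y)$ satisfies $|M|\le1$ and has bounded derivatives of every order. Its $j$th cumulant tensor is $\nabla^{j-1}M(Y)$.

Set $\Gamma_j=\mathbb E\nabla^{j-1}M(Y)$. Gaussian integration by parts gives
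$$\Gamma_j=h^{-(j-1)/2}\,\mathbb E\big[M(Y)\otimes\mathrm{He}_{j-1}(G)\big],$$
where $\mathrm{He}_q$ is the Hermite tensor of order $q$. Bessel's inequality says that $|\mathbb E[F\,\mathrm{He}_q(G)]|^2\le q!\,\mathbb EF^2$ for scalar $F$. Summing over the coordinates of $M$ yields
$$|\Gamma_j|\le\sqrt{(j-1)!}\;h^{-(j-1)/2}.\tag{4}$$

**Step 3: evaluation on the data.** We have $\mathbb E_Y\kappa_j(\nu_Y,x)=\langle\Gamma_j,(tx^\top)^{\otimes j}\rangle$. Let $s(x)$ be the sign of this number, and let $X'$ be an independent copy of $X$. Then
$$\big|\mathbb E\,s(X)(tX^\top)^{\otimes j}\big|^2\le R^{2j}\,\mathbb E|\langle X,X'\rangle|^j\le(RK_j)^{2j}d^{j/2}.$$
The last inequality uses (1) conditionally on $X'$, and then $\big\||X'|\big\|_j\le K_j\sqrt d$. Together with (4), this gives, for $j_0\le j\le j_1$,
$$\mathbb E_X\big|\mathbb E_Y\kappa_j(\nu_Y,X)\big|\le C\,h_0^{-(j-1)/2}\,d^{\,1/4-c(j-1)/2}\le Ch_0^{-1/2}.$$

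Now let $\nu'\le3\nu$ be a probability measure. By Lemma 5.1, both $\mathbb E\|\nu_Y\Psi-\nu\Psi\|$ and $\|\nu'\Psi-\nu\Psi\|$ are $O(h_0^{-1/2})$. So (3) gives
$$\mathbb E_X|\kappa_j(\nu',X)|\le Ch_0^{-1/2}\qquad(j_0\le j\le j_1),\tag{5}$$
$$\mathbb E_X|\kappa_j(\nu',X)-\kappa_j(\nu,X)|\le Ch_0^{-1/2}\qquad(j=1,2).\tag{6}$$

**Step 4: normality.** By Markov's inequality, the bounds $\mathbb E_{\nu'}|\langle t,WX\rangle|^p\le B_p$ hold for all $p\ge2$ outside an $X$-event of probability at most $\varepsilon$. Choose $h_0$ large. Then (5), (6) and Lemma 5.2 give
$$\mathbb E_X\big|\mathbb E_{\nu'}e^{i\langle t,WX\rangle}-g_\nu(X,t)\big|\le4\varepsilon\qquad\text{for every }\nu'\le3\nu.\tag{7}$$

For fixed $b$, the absolute value in the definition of $\Delta$ can be replaced by a multiplier $\omega(W)$ of modulus one. Let $\omega_1$ be its real or imaginary part. Normalizing $(2+\omega_1)\nu$ shows that $\omega_1\nu=z\nu'-2\nu$, with $1\le z\le3$ and $\nu'\le3\nu$. Thus (7) gives $\Delta(\nu,t)\le40\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

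### 5.2 Proof of Proposition 5.3 in the subgaussian case

We use three known results. In each, $G$ is standard Gaussian in $\mathbb R^d$.

- [vH25, Theorem 1.1] Suppose $U$ is centered and $\Pr(|\langle v,U\rangle|>s)\le2e^{-s^2/2}$ for all unit $v$ and $s\ge0$. Then $U$ is dominated in convex order by a universal multiple of $G$.
- [HST26, Proposition 3.3] Suppose $U$ is finitely supported and dominated in convex order by $G/2$. There is a coupling with $\mathbb E[G\mid U]=U$ in which each conditional law of $G$ has a log-concave density relative to the standard Gaussian measure.
- [Caf00] A law with such a density is a 1-Lipschitz image of the standard Gaussian measure.

Replace $X$ by its conditional expectation on a fine finite partition. This preserves (1) and changes $\Delta$ arbitrarily little, uniformly in $\nu$ and $|t|\le R$. So assume that $X$ is finitely supported. Below, $\delta\in(0,1)$ is small, and $O(\cdot)$ hides constants depending on $K_0,k,R$.

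**Step 1: a bounded Stein kernel.** Let $U=(X-\mathbb EX)/L$, where $L$ is a large universal multiple of $K_0$. The three results give a decomposition $G=U+N$. Conditionally on $X$, the vector $N$ is centered and has the form $F(G')$, with $F$ 1-Lipschitz and $G'$ standard Gaussian.

Take an independent standard Gaussian $G''$ and an independent uniform $s\in[0,1]$. Let $\tau$ be the symmetric part of $\nabla F(G')\,\nabla F(sG'+\sqrt{1-s^2}G'')^\top$. Then $\|\tau\|_{\rm op}\le1$. The Gaussian covariance identity gives, for smooth Lipschitz $\phi$,
$$\mathbb E[\langle u,N\rangle\phi(\langle u,N\rangle)\mid X]=\mathbb E[u^\top\tau u\;\phi'(\langle u,N\rangle)\mid X].\tag{8}$$

**Step 2: choice of prior.** Suppose that $M$ vectors $w$ in the unit ball give variables $w^\top\tau w$ at mutual $L^2$ distance greater than $\delta$. By the law of large numbers, their evaluations on a long enough sample $\tau_1,\dots,\tau_n$ are $\delta\sqrt n$-separated. Let $g_i$ be independent standard Gaussians. Sudakov's inequality and the matrix Gaussian series bound [Tro15] give
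$$\delta\sqrt{n\log M}\le C\,\mathbb E_g\Big\|\sum_ig_i\tau_i\Big\|_{\rm op}\le C\sqrt{2n\log(2d)}.$$
So the unit ball splits into at most $(2d)^{C/\delta^2}$ cells, on each of which $w^\top\tau w$ has $L^2$ diameter at most $\delta$ and $|w|^2$ varies by at most $\delta$.

Classify each $W\in T$ by the cells of $(w_a\pm w_b)/2$, over all pairs of its rows, including $a=b$. On the largest class, apply Lemma 5.1 with $\Psi(W)=W$ and $\beta=\delta^4/4$. Relative to all of $T$, the resulting $\nu$ has
$$\mathrm{KL}(\nu)=O(\delta^{-2}\log(2d)+\delta^{-4}).$$

Write $\overline W=\mathbb E_\nu W$. For a unit matrix $V$, apply (2) to the sign of $\langle W-\overline W,V\rangle$. This gives $\mathbb E_\nu|\langle W-\overline W,V\rangle|\le\sqrt\beta$. The variable is bounded by 2, so its variance is at most $\delta^2$.

Fix $|t|\le R$. Put $w=LW^\top t$, $v=\mathbb E_\nu w$, $u=w-v$ and $q=\mathbb E_\nu u^\top\tau u$. We have just shown that $\|\mathbb E_\nu uu^\top\|_{\rm op}=O(\delta^2)$. Moreover,
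$$u^\top\tau u-q=(w^\top\tau w-\mathbb E_\nu w^\top\tau w)-2u^\top\tau v.$$
Polarization and the choice of cells control the first term, and the covariance bound controls the second. The same argument applies with the identity in place of $\tau$. Hence
$$\mathbb E_\nu\mathbb E|u^\top\tau u-q|=O(\delta),\qquad\mathbb E_\nu\big||u|^2-\mathbb E_\nu|u|^2\big|=O(\delta).\tag{9}$$

**Step 3: decoupling.** Let $Y$ be a 1-Lipschitz image of a standard Gaussian. Let $Q=O(1)$ be any random variable on the same space that does not depend on $u$. Then for $0\le z\le1$,
$$\mathbb E_\nu\big|\mathbb E[Qe^{iz\langle u,Y\rangle}]-\mathbb EQ\;\mathbb Ee^{iz\langle u,Y\rangle}\big|=O(\delta).\tag{10}$$
To see this, choose multipliers $\omega(u)$ of modulus one that realize the absolute values, and set $\phi(Y)=\mathbb E_\nu\,\omega(u)e^{iz\langle u,Y\rangle}$. The left side is $\mathbb E[Q(\phi-\mathbb E\phi)]$. The covariance bound gives $|\nabla\phi|=O(\delta)$, and the Gaussian Poincaré inequality proves (10).

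**Step 4: removing $N$.** Let $\psi_u(z)=\mathbb E[e^{iz\langle u,N\rangle}\mid X]$ and $\bar q=\mathbb E[q\mid X]$. By (8),
$$\bar q=\mathbb E_\nu\mathbb E[\langle u,N\rangle^2\mid X]\in[0,\mathbb E_\nu|u|^2],\qquad\psi_u'(z)=-z\,\mathbb E[u^\top\tau u\,e^{iz\langle u,N\rangle}\mid X].$$
Use (9), and use (10) conditionally on $X$ with $Q=q$. This gives $\mathbb E_\nu\mathbb E|\psi_u'+z\bar q\psi_u|=O(\delta)$. Integrating the derivative of $e^{z^2\bar q/2}\psi_u(z)$, we obtain
$$\mathbb E_\nu\mathbb E\,|e^{\bar q/2}\psi_u(1)-1|=O(\delta).$$
For $b=b(X)$ with $|b|\le1$, it follows that
$$\mathbb E[be^{i\langle u,U\rangle}]\approx\mathbb E[be^{\bar q/2}e^{i\langle u,G\rangle}]\approx\mathbb E[be^{\bar q/2}]\,e^{-|u|^2/2}\approx\mathbb E[be^{-\sigma_t^2/2}],$$
where $\sigma_t^2=\mathbb E_\nu|u|^2-\bar q$. Each $\approx$ has error $O(\delta)$ in $L^1(\nu)$. The second uses (10) for $G$, and the third uses (9).

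The quantity $\langle u,U\rangle$ differs from $\langle t,WX-a_\nu(X)\rangle$ by $\langle u,\mathbb EX\rangle/L$, which is $O(\delta)$ in $L^2(\nu)$. Absorb $e^{i\langle t,a_\nu(X)\rangle}$ into $b$. We have then bounded $\Delta$ by $O(\delta)$, except that $\sigma_t^2$ appears in place of $t^\top S_\nu(X)t$.

It remains to compare these two variances. Averaging over $\nu$ and optimizing $b$ gives
$$\mathbb E_X\big|\mathbb E_\nu e^{i\langle t,WX-a_\nu(X)\rangle}-e^{-\sigma_t^2/2}\big|=O(\delta).$$
Apply this at $zt$ with $z=\delta^{1/3}$. Since $\sigma_{zt}^2=z^2\sigma_t^2$, expansion to second order gives
$$\mathbb E_X|t^\top S_\nu(X)t-\sigma_t^2|=O(\delta/z^2+z)=O(\delta^{1/3}).$$
Thus $\Delta(\nu,t)=O(\delta^{1/3})$, and a small enough $\delta$ completes the proof. ∎

### 5.3 Proof of Theorem 4.4

By (1), moving $W$ by $\eta$ changes the distance in the definition of "describes" by $O(\eta)$. So it suffices to $(\varepsilon/2)$-describe a net $T_0\subset\mathcal B$ with $\log|T_0|=O(d)$.

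Let $T\subset T_0$ be the matrices not yet described, and take $\nu$ from Proposition 5.3. At frequency $(f_1,f_2,t)$, the difference of the two characteristic functions is the inner expectation in $\Delta(\nu,t)$, with
$$b=\exp\big(i\langle f_1,a_\nu\rangle+i\langle f_2,S_\nu\rangle\big).$$
Also $\Delta\le2$ for every $t$. With $R$ large and the accuracy in the proposition small, the $\nu$-average of the distance is therefore at most $\varepsilon/4$.

So the summary of $\nu$ describes, to accuracy $\varepsilon/2$, a set $T'\subset T$ with $\nu(T')\ge1/2$. Data processing gives
$$\mathrm{KL}(\nu)\ge\tfrac12\log(|T|/|T'|)-\log2,$$
and hence $|T'|\ge\frac14e^{-2CH(d)}|T|$. Remove $T'$ and repeat. The process ends after at most $4e^{2CH(d)}\log|T_0|+1=\exp(O(H(d)))$ rounds. ∎

### 5.4 Proof of Theorem 4.5(a)

Let $B\ge1$ bound $\mathbb E|\xi|^2$ on $\mathcal P$. A *rule* is a continuous map from pairs $(A,S)$ to distributions on $\mathcal Y$.

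**Lemma 5.4.** For every $\varepsilon>0$ there are $\delta>0$ and a finite set $\mathcal G$ of rules with the following property. Suppose that $(y,\xi)$ has law in $\mathcal P$, that $\mathbb E(|A|^2+\operatorname{tr}S)\le4B$, and that the laws of $(A,S,\xi)$ and $(A,S,A+S^{1/2}Z)$ are within $\delta$ in $D$. Then some rule in $\mathcal G$ predicts $y$ with error at most $e(\mathcal P)+\varepsilon$.

Moreover, the supremum defining $e(\mathcal P)$ is attained.

*Proof.* Enumerate a set of rules that is dense for locally uniform convergence. For any law of $(y,A,S)$, the infimum of their errors is the Bayes error.

If the first claim fails, then for each $n$ some quadruple with $\delta=1/n$ defeats the first $n$ rules. These quadruples are tight. A weak limit is a Gaussian representation of a member of $\mathcal P$, and every enumerated rule has error at least $e(\mathcal P)+\varepsilon$ on it. This contradicts Definition 4.3.

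Gaussian representations satisfy $\mathbb E(|A|^2+\operatorname{tr}S)=\mathbb E|\xi|^2$, so their laws form a weakly compact set. The Bayes error is an infimum of continuous functionals. It is therefore upper semicontinuous and attains its supremum. ∎

Fix $\varepsilon$ and take $\delta,\mathcal G$ from the lemma. The learner has three stages.

**Whitening.** Restrict to the linear span of the support of $X$. Let $\widehat\Sigma$ be the second moment matrix of the first $d^3$ unlabeled examples. In coordinates where $\mathbb EXX^\top=I$,
$$\mathbb E|\widehat\Sigma-I|^2\le\mathbb E|X|^4/d^3\le K_4^4/d.$$
So with probability $1-o(1)$, the sample spans this space, and $\sqrt{2B}\,\widehat\Sigma^{-1/2}X$ has second moment matrix between $BI$ and $4BI$. Use this vector as the new $X$. The target layer now lies in $\mathcal B$, and (1) holds with constants $2\sqrt BK_p$. Every summary satisfies $\mathbb E(|a(X)|^2+\operatorname{tr}S(X))\le4B$.

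**Listing.** A summary is determined by the mean and covariance of its measure $\nu$. Together with $W$, these parameters range over a bounded set of dimension $O(d^2)$.

At frequency $f$, the difference of characteristic functions is the expectation of a function bounded by 2. That function is $O((1+|f|^2)(1+|x|^2))$-Lipschitz in the parameters. Take a net of mesh $d^{-2}$ and apply Hoeffding's inequality to the other $d^3$ unlabeled examples. The expected uniform estimation error is
$$O\big((1+|f|^2)/d+\sqrt{\log d/d}\big).$$
Integrating over $f$ shows that, with probability $1-o(1)$, all description distances are estimated within $\delta/4$.

The learner chooses a shortest list that $(\delta/2)$-describes all of $\mathcal B$ under this empirical law. On the event above, the list $\delta$-describes all of $\mathcal B$ under the true law. It is also no longer than the list given by Theorem 4.4 at accuracy $\delta/4$.

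**Selection.** Compose the listed summaries with the rules in $\mathcal G$. This gives $\exp(O(H(d)))$ classifiers, independent of the labeled sample. By Lemma 5.4, one of them has error at most $e(\mathcal P)+\varepsilon$. The one with the smallest empirical error has expected error at most
$$e(\mathcal P)+\varepsilon+O\big(\sqrt{H(d)/m}\big)+o(1).$$
Since $\varepsilon$ is arbitrary, (a) follows. ∎

### 5.5 Proof of Theorem 4.5(b)

Take a representation attaining $e(P)$. Let $n=\lfloor d/k\rfloor-1$, and let $G$ be a standard Gaussian $k\times n$ matrix independent of $(A,S)$. Define
$$X=(A,\ S^{1/2}G),$$
padded with zeros. For a unit vector $u\in\mathbb R^n$, the score $\xi=A+S^{1/2}Gu$ is linear in $X$. Draw $y$ from the representation's conditional law given $(A,S,\xi)$. The margin distribution is then $P$, and the law of $X$ does not depend on $u$.

**The moment assumption.** Given $(A,S)$, each linear form in $X$ is Gaussian. Its mean is $\langle\alpha,A\rangle$ and its variance is $\langle V,S\rangle$, for some $\alpha\in\mathbb R^k$ and some $k\times k$ matrix $V\succeq0$. Its $L^p$ norm is at most
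$$\|\langle\alpha,A\rangle\|_p+\sqrt p\,\|\langle V,S\rangle\|_{p/2}^{1/2},$$
and its squared $L^2$ norm is $\mathbb E\langle\alpha,A\rangle^2+\mathbb E\langle V,S\rangle$.

By Jensen's inequality, $A$ and $S$ have all moments. Their entries span finite-dimensional spaces that do not depend on $d$. Equivalence of norms on these spaces gives Assumption 4.1.

If $P$ is subgaussian, so are $A$ and $\xi-A$. The identity
$$\|\langle t,\xi-A\rangle\|_p=\|Z_1\|_p\,\|(t^\top St)^{1/2}\|_p$$
then shows, as $p\to\infty$, that $S$ is bounded. Equivalence of norms now gives Assumption 4.2.

**The error.** Draw $u$ uniformly from the sphere, and reveal $(A,S,G)$ for every example. For each possible label vector $l\in\mathcal Y^m$, draw $u'_l$ from the corresponding posterior. The family $(u'_l)$ is independent of $u$. Let $u'$ be its member indexed by the observed labels. Linear forms in $u$ are subgaussian with variance proxy $1/n$, so
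$$\mathbb E|\langle u,u'\rangle|\le\mathbb E\max_l|\langle u,u'_l\rangle|\le\sqrt{2\log(2|\mathcal Y|^m)/n}=o(1).$$

Fix $(A,S)$ at a test point, and put $f_j(z)=\Pr(y=j\mid A,S,\xi=A+S^{1/2}z)$. The posterior probability of label $j$ is the posterior average of $f_j(Gu)$. Its mean over $G$ is $\Pr(y=j\mid A,S)$. The Hermite expansion gives
$$|\operatorname{Cov}_G(f_j(Gu),f_j(Gu'))|\le|\langle u,u'\rangle|,$$
so its expected variance over $G$ is $o(1)$. Every learner therefore succeeds with probability at most $\mathbb E\max_j\Pr(y=j\mid A,S)+o(1)$. ∎

### 5.6 Proof of Theorem 4.6

Multiplying the score by $r/(r^2+\theta^2)$ gives $\mathbb E(y-\xi)^2=\theta^2/(r^2+\theta^2)\le\Lambda$. The laws satisfying $\mathbb E(y-\xi)^2\le\Lambda$ form an admissible set, so Theorem 4.5(a) applies. We bound $e$ on this set.

Condition on $(A,S)$ in a representation. Write $\xi=A+\sqrt S\,\zeta$ with $\zeta$ standard Gaussian. Let $p=\Pr(y=1)$, and choose $z$ with $\Pr(\zeta>z)=p$. The covariance of $y$ and $\zeta$ is largest in absolute value when $y$ is a threshold function, so
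$$\operatorname{Cov}(y,\zeta)^2\le\frac2\pi e^{-z^2}.$$
A centered square of half-side $|z|$ lies in the disc of radius $\sqrt2|z|$, which has Gaussian measure $1-e^{-z^2}$. Hence
$$\operatorname{Var}y=1-\Pr(|\zeta|\le|z|)^2\ge e^{-z^2}.$$
It follows that
$$\mathbb E(y-\xi)^2\ge\operatorname{Var}y-\operatorname{Cov}(y,\zeta)^2\ge\Big(1-\frac2\pi\Big)4p(1-p)\ge2\Big(1-\frac2\pi\Big)\min\{p,1-p\}.$$
Averaging over $(A,S)$ gives $e\le\pi\Lambda/(2(\pi-2))$. Also $e\le1/2$, which proves the upper bound.

For the lower bound, put $q=\min\{1,\Lambda/(1-2/\pi)\}$. With probability $q$, take $A=0$ and $S=2/\pi$. Otherwise take $S=0$ and let $A$ be a uniform sign. Let $y=\operatorname{sign}\xi$.

The first and second moments of the margin both equal $1-q(1-2/\pi)$, so the ratio is at most $\lambda$. The Bayes error given $(A,S)$ is $q/2$, which is the claimed value. This margin distribution is subgaussian, so Theorem 4.5(b) completes the proof. ∎

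## 6 Other margin distribution measures

Theorem 4.5 reduces questions about binary margin measures to calculations with Gaussian mixtures on the line. The first consequence identifies exactly when a sublinear label budget gives vanishing error.

**Corollary 6.1.** Suppose that $y=\operatorname{sign}\xi$ and $\Pr(\xi=0)=0$, with $\mathbb E\xi^2<\infty$. Then $e(P)>0$ if and only if the law of $\xi$ dominates $c_1e^{-c_2x^2}dx$ for some $c_1,c_2>0$. Also, $e(P)=1/2$ if and only if $\xi$ is a mixture of centered Gaussians.

*Proof.* In a representation, the conditional error is $\Pr(Z>|A|/\sqrt S)$ when $S>0$, and zero when $S=0$. If $S>0$ with positive probability, then $(A,S)$ lies with positive probability in a compact subset of $\mathbb R\times(0,\infty)$. This gives the domination. Conversely, a dominated centered Gaussian can be split off as a component, with $S=0$ on the remainder. The last claim follows because the supremum is attained, and error $1/2$ forces $A=0$. ∎

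A minimum margin makes $e(P)$ vanish by leaving a gap at zero, but a gap anywhere else does the same. So does an *upper* bound on the margins, even when their density is largest at the decision boundary. This gives a statistical reason for two-sided margin losses such as the one in [LWZ22]. The next result quantifies it.

**Corollary 6.2.** For any $r>\theta>0$ and any binary margin distribution,
$$e(P)\le3\,\frac{r+\theta}{r-\theta}\,\Pr\big(y\xi\notin[r-\theta,r+\theta]\big).$$

*Proof.* Rescale the band to $[\gamma,1]$ and condition on $(A,S)$. Let $\ell$ be the conditional probability of leaving the band. If $S\ge1$, then $\ell\ge\Pr(|Z|>1)>0.31$, so the Bayes error is at most $2\ell$.

Suppose that $S<1$, and by symmetry that $A\ge0$. Predicting $+1$ has error at most $\ell+\Pr(\xi<0)$. The second term vanishes if $S=0$. Otherwise, given $\xi<0$, the variable $-\xi$ is stochastically smaller than $\sqrt S|Z|$, because the ratio of their densities is nonincreasing. Thus
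$$\ell\ge\Pr(-\gamma<\xi<0)\ge\Pr(\xi<0)\Pr(|Z|<\gamma)\ge0.68\,\gamma\,\Pr(\xi<0).$$
In both cases the error is at most $3\ell/\gamma$. ∎

## 7 Sharpness and scope

The argument of Subsection 5.5 also proves the following fact. Suppose the features are a fixed function of $G\sim N(0,I_n)$, and the label is a balanced binary function of $\langle u,G\rangle$ for an unknown unit vector $u$. Then $o(n)$ labels leave the minimax error at $1/2-o(1)$.

### 7.1 The label budgets

**The exponent $1/2$ is optimal in Theorem 4.5.** Let $X$ list the monomials of degree at most two in $G$, so that $d=\Theta(n^2)$. Gaussian hypercontractivity gives Assumption 4.1 with $K_p=p-1$. Let $\xi$ be $\langle u,G\rangle^2$ minus its median, and let $y=\operatorname{sign}\xi$. The score is bounded below, so $e(P)=0$ by Corollary 6.1. Yet $o(\sqrt d)$ labels leave error $1/2-o(1)$. The exponent in Theorem 4.4 is therefore optimal too.

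**The logarithm is necessary in the subgaussian case.** Let $X$ be uniform on $\{\pm1\}^d$, and let $y=X_J$ for a uniform unknown $J$. Here $\lambda=0$. The posterior of $J$ is uniform on the set $I$ of consistent coordinates, and $\mathbb E|I|^{-1}\le2^m/d$. The error is at least $\frac12-\frac12\sqrt{2^m/d}$.

**The ratio formula needs polynomially many labels in general.** Use monomials of degree at most three, and let $y=\operatorname{sign}\langle u,G\rangle$. The projection of $y$ onto these features has $\Lambda=1-2/\pi-1/(3\pi)$, for which the formula in Theorem 4.6 is below $0.36$. Yet $o(d^{1/3})$ labels leave error $1/2-o(1)$.

### 7.2 The assumptions

**Some moment condition is needed.** Let $X$ be uniform on $\{\pm\sqrt d\,e_i\}$, and let $y=\langle w,X\rangle$ with $w\in\{\pm d^{-1/2}\}^d$. Again $\lambda=0$, but $o(d)$ labels reveal only a vanishing fraction of the signs.

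**The margins must be measured at the layer being learned.** Let $X$ be Gaussian and $y=\operatorname{sign}\langle u,X\rangle$. Two ReLU units can clip $\langle u,X\rangle/s$ to $[-1,1]$, and the output margin ratio tends to zero with $s$. Learning still takes order $d$ labels. So the output ratio of a network with trainable hidden layers cannot by itself give the guarantee of Theorem 4.6. Theorem 4.5 applies to such a network through its first layer, when that layer has bounded width.

## 8 Conclusion

With unlabeled data and a wide range of sublinear label budgets, the margin distribution determines the minimax error exactly. The obstacle to learning is the part of the distribution that can be explained by Gaussian noise. When only the mean and variance are known, this yields a closed formula with a transition at $\lambda=\sqrt{\pi/2-1}$.

Three questions are not answered here. The first is whether $e(P)$ can be attained efficiently under Assumption 4.1. The second is where, between $d^{1/3}$ and $d^{1/2+o(1)}$ labels, the ratio formula begins to hold. The third is how the error decreases from $e(P)$ once $m$ is proportional to $d$.
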